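# The Time–Regret Frontier of Softmax Routing: Exact Policy Regret with Bounded Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policies are the standard benchmark for routing queries to models, but their value is non-convex in the parameters. Dai, Golrezaei and Jaillet (2026) therefore bound a linearized regret and leave the exact policy regret open. We determine how much exact regret a given amount of computation buys. For linear or quadratic scores of norm at most $B$, adversarial queries and bandit feedback, we give a router that uses $T^c$ random directions and has dimension-free regret $\tilde O(T^{1-\alpha})$, where

$$\alpha=\min\Big\{\tfrac12,\ \tfrac{\pi}{2B}\big(\sqrt{2c}-3\big)\Big\}.$$

Thus $\tilde O(\sqrt T)$ exact regret is attainable in polynomial time for every fixed $B$. For linear scores and large $c$, this curve is optimal among correlational methods such as policy gradient, including its leading constant. It is optimal up to a constant factor among all statistical-query methods. Under a sparse-LPN hypothesis, nearly matching lower bounds hold for all algorithms, and no router can have both polynomial time and polynomial regret in the rank.

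## 1 Introduction

A router reads a query, sends it to one of $M$ models, and sees only that model's reward. Dai, Golrezaei and Jaillet (2026), henceforth DGJ, argue that routers for embedding models should compete with softmax policies whose scores are low-rank quadratic forms. Their algorithm, HPG, is fast, and its guarantee depends only logarithmically on the dimension. That guarantee concerns a linearization of the regret, however. They leave the exact regret open for both the log-quadratic and the log-linear class.

If running time is ignored, EXP4 on a cover of the class gives exact $\sqrt T$ regret, at a cost exponential in the dimension. The remaining question is computational: ***how small can the exact policy regret be made with a given amount of computation?***

For scores of norm at most $B$ and a budget of $T^c$, our answer is

$$\text{regret}=T^{1-\alpha},\qquad \alpha\approx\min\Big\{\frac12,\ \frac{\pi}{B}\sqrt{\frac c2}\Big\}.\tag{1}$$

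**Attaining the Curve (Section 3).** One algorithm attains (1) against adaptive adversaries under bandit feedback. It runs exponential weights over random Fourier features of several bandwidths. It reaches $\tilde O(\sqrt T)$ regret at $c\approx B^2/(2\pi^2)$.

**Many Models (Section 4).** The lower-order factors of that algorithm grow exponentially with $M$. A second algorithm, built from softmax policies with complex weights, has regret $O(BM\sqrt{T\log(MT)})$ in time $d\,(MT)^{O(MB^2)}$.

**Lower Bounds (Section 5).** Correlational methods cannot improve the leading constant in (1), and statistical-query methods can improve $\alpha$ by at most a constant factor. Both statements are unconditional. For arbitrary algorithms we prove nearly matching bounds under a sparse-LPN hypothesis, on instances inside the DGJ model. Under that hypothesis, the linearized guarantee of HPG cannot be upgraded to an exact one.

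**Table 1.** Regret and computation for fixed $B$ and $M$, omitting $\mathrm{poly}(d)$ factors in the computation.

| Method | Regret notion | Regret | Computation |
|---|---|---|---|
| HPG (DGJ) | linearized | $\tilde O(\sqrt T)$ | $O(T)$ |
| EXP4 on a cover | exact | $\tilde O(\sqrt{dT})$ | $T^{O(dM)}$ |
| Theorem 2 | exact | $\tilde O(T^{1-\alpha})$, $\alpha$ as in (1) | $T^{c+O(1)}$ |
| Any correlational method (Theorem 4) | exact | exponent $\alpha$ at best that of (1) | $T^c$ calls |
| Any statistical-query method (Theorem 5) | exact | $\alpha\le 20\sqrt c/B$ | $T^c$ calls |

### 1.1 Related Literature

**Policy Optimization.** Guarantees for policy gradient over log-linear policies carry a transfer-error term (Agarwal et al., 2021). EXP4 (Auer et al., 2002) needs no such term but enumerates the class. Foster and Krishnamurthy (2018) obtain dimension-free $\tilde O(T^{2/3})$ bounds for margin benchmarks by a non-constructive argument. We know of no earlier algorithm with dimension-free $\tilde O(\sqrt T)$ exact regret that runs in polynomial time for every fixed $B$.

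**Time versus Data.** With two models, the problem contains agnostic learning of halfspaces with margin $\gamma\approx1/B$. Two endpoints are classical:

- Polynomially many samples suffice with time $e^{\tilde O(\gamma^{-2})}$ (Ben-David and Simon, 2000; Diakonikolas et al., 2019).
- Kernel methods use $e^{\tilde O(1/\gamma)}$ samples and time (Shalev-Shwartz et al., 2011).

Shalev-Shwartz et al. (2012) and Daniely et al. (2013) study how data can replace time. Birnbaum and Shalev-Shwartz (2012) trade time against an approximation ratio. Our results give the curve between the two endpoints. Recent subexponential algorithms for halfspaces and their compositions (Alman et al., 2026; arXiv:2612.42369) are parameterized by dimension, whereas ours are parameterized by norm.

**Techniques.** The upper bounds use random Fourier features (Rahimi and Recht, 2007), shifted Gaussian measures (Langford and Shawe-Taylor, 2002), truncated importance weights (Chatterjee and Diaconis, 2018), and the constraint reduction of Cutkosky and Orabona (2018). Alman et al. (2026) also guess Gaussian vectors that correlate with the target. The tradeoff resembles those of Merlin–Arthur communication (Klauck, 2003).

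The sharp lower bound uses an elementary form of complex hypercontractivity (cf. Weissler, 1979). Like Gollakota et al. (2020), it exploits the link between correlational queries and uniform approximation. The other lower bounds adapt the parity reductions of Kalai et al. (2008) and Daniely (2016), and the tail argument of Feldman et al. (2018).

## 2 Setup: Softmax Routing under a Computational Budget

**Notations.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\triangle$ is the simplex on $[M]$. The softmax map is $f(z)_m=e^{z_m}/\sum_{m'}e^{z_{m'}}$. We assume $M\ge2$, $B\ge1$ and $T\ge55$. Running times count real arithmetic operations, elementary function evaluations and random draws.

### 2.1 Protocol and Policy Classes

In round $t$, the environment chooses a context $x_t$ in the unit ball of $\mathbb R^d$ and rewards $r_t\in[-1,1]^M$. It may use its own randomness and the router's past actions. The router sees $x_t$, chooses $m_t$, and observes only $r_{t,m_t}$.

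The class $\Pi(B)$ consists of the policies $\pi_W(x)=f(Wx)$ whose rows satisfy $\|w_m\|\le B$. The exact policy regret is

$$\mathfrak R_T=\sup_{\pi_W\in\Pi(B)}\mathbb E\sum_{t=1}^T\big(\langle r_t,\pi_W(x_t)\rangle-r_{t,m_t}\big).$$

The router itself need not play softmax policies. In the upper bounds we append a coordinate so that $\|x_t\|=1$.

### 2.2 Relation to Embedding Model Routing

DGJ use scores $q^\top W_mq$ with $\|q\|\le1$ and nuclear norm $\|W_m\|_*\le\tau=2s$, where $s$ is the rank of the embedding models. This class is equivalent to ours up to a factor of two.

- With $x=qq^\top$, it is contained in $\Pi(\tau)$. Our upper bounds therefore apply with $B=\tau$.
- With $q=(1,x)/\sqrt2$ and $W_m=e_0w_m^\top+w_me_0^\top$, we have $q^\top W_mq=\langle w_m,x\rangle$ and $\|W_m\|_*=2\|w_m\|$. Our lower bounds therefore apply with $B=\tau/2$.

In their model, model $m$ draws an item $a$ with probability proportional to $\exp(a^\top\Psi_mq+\mu_m(q,a))$. The reward is $a^\top\Psi^*q+\nu(q,a)$ plus 1-sub-Gaussian noise, and the misspecification satisfies $|\mu_m|,|\nu|\le\epsilon$. Clipping rewards at $O(\sqrt{\log T})$ changes their means by $O(1/T)$. So our upper bounds hold in their model with an extra factor $O(\sqrt{\log T})$.

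## 3 The Random Fourier Router

### 3.1 Trading Features for Norm

For a unit vector $x$ and any bandwidth $\sigma>0$,

$$e^{i\langle w,x\rangle}=e^{\sigma^2/2}\;\mathbb E_{g\sim\mathcal N(w/\sigma,I)}\,e^{i\sigma\langle g,x\rangle}.\tag{2}$$

The router does not know $w$. It can still simulate the expectation by reweighting about $e^{\|w\|^2/(2\sigma^2)}$ standard Gaussian vectors, which costs time. The factor $e^{\sigma^2/2}$ inflates the weights that must be learned, which costs regret. The product of the two exponents does not depend on $\sigma$.

The Fourier transform of softmax decays like $e^{-\pi\|\omega\|_1/2}$. High frequencies can therefore afford large bandwidths, and we choose the bandwidth separately for each frequency.

Fix $c\ge5$ and $\lambda\in\{\frac12,1\}$, and set

$$\alpha=\min\Big\{\frac12,\frac{\pi(\sqrt{2c}-3)}{2B}\Big\},\qquad \Lambda=\big((B+\log(2MT))\log^2T\big)^M,\qquad A=8\Lambda T^{\lambda(1/2-\alpha)}.$$

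Draw $N=\lceil T^c\rceil$ independent vectors $g_j\sim\mathcal N(0,I)$. The *atoms* $\phi_1,\dots,\phi_K$ are the maps

$$x\mapsto\pm A\cos(\sqrt\ell\langle g_j,x\rangle)\,e_m,\qquad x\mapsto\pm A\sin(\sqrt\ell\langle g_j,x\rangle)\,e_m,$$

for $j\in[N]$, $m\in[M]$ and $\ell\in[\lceil\log T\rceil]$.

**Lemma 1 (Approximation).** *Fix $\pi_W\in\Pi(B)$. There is a map $z^*$, determined by $W$ and the $g_j$, that is a convex combination of atoms with probability at least $1-T^{-4}$. For every fixed set $\mathcal X_0$ of unit vectors with $\log|\mathcal X_0|\le MT^2$,*

$$\mathbb E\max_{x\in\mathcal X_0}\|z^*(x)-\pi_W(x)\|_1\le15\sqrt M\,\Lambda\,T^{-\lambda\alpha}.$$

### 3.2 Algorithm and Policy Regret Bound

Atoms are not probability vectors, so the router projects its prediction and penalizes the distance moved. For $b\in(0,1/M)$, let $\triangle_b=\{p\in\triangle:\min_mp_m\ge b\}$. The $\ell_1$ distance to this set is

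$$D(z)=\max\Big\{\|z-b\mathbf 1\|_1-(1-Mb),\ 1-\sum_mz_m\Big\}.$$

To find a nearest point, rescale the positive part of $z-b\mathbf 1$ to mass $1-Mb$ and add $b\mathbf 1$. If that part vanishes, every point of $\triangle_b$ is nearest.

**Algorithm 1 (Random Fourier Router).** Draw the atoms, let $P_1$ be uniform on $[K]$, and put $\eta=\frac b{2A}\sqrt{2\log K/T}$. In round $t$:

1. Compute $z_t=\sum_kP_t(k)\phi_k(x_t)$, a nearest point $p_t\in\triangle_b$, and a subgradient $v_t\in[-1,1]^M$ of $D$ at $z_t$.
2. Draw $m_t\sim p_t$ and set $\hat r_t=r_{t,m_t}e_{m_t}/p_{t,m_t}$.
3. Update $P_{t+1}(k)\propto P_t(k)\exp\big(\eta\langle\hat r_t-v_t,\phi_k(x_t)\rangle\big)$.

**Theorem 2 (Regret for a Given Budget).** *Algorithm 1 takes time $O(T^c(d+M\log T))$ per round.*

*(a) With $\lambda=1$ and $b=e^{-2B}/M$, it has $\mathfrak R_T=O\big(e^{2B}M\Lambda\sqrt{\log K}\;T^{1-\alpha}\big)$.*

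*(b) With $\lambda=\frac12$ and $b=T^{-\alpha/2}/M$, it has $\mathfrak R_T=O\big(M\Lambda\sqrt{\log K}\;T^{1-\alpha/2}\big)$.*

For fixed $B$, $M$ and $c$, the prefactors are polylogarithmic in $T$. Part (a) then gives (1), and $c=\frac12(B/\pi+3)^2$ gives regret $\tilde O(\sqrt T)$. Part (b) halves the exponent but removes $e^{2B}$, so it remains useful when $T$ is polynomial in $B$. The proofs are in Appendix A.

## 4 Polynomial Dependence on the Number of Models

The factor $\Lambda$ comes from an $M$-dimensional Fourier transform. At the $\sqrt T$ end of the curve we can avoid it by using complex weights.

If all $|\mathrm{Im}\,z_m|\le\pi/4$, then both $e^{z_m}$ and $\sum_{m'}e^{z_{m'}}$ have argument in $[-\pi/4,\pi/4]$. Hence $\mathrm{Re}\,f(z)\in\triangle$. For $U,V\in\mathbb R^{M\times d}$, define the policy

$$h_{U,V}(x)=\begin{cases}\mathrm{Re}\,f(Ux+iVx),&\|Vx\|_\infty\le\pi/4,\\ \mathbf 1/M,&\text{otherwise.}\end{cases}$$

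Real noise in the weights blurs a softmax policy. Circular complex noise does not, because holomorphic functions have the mean-value property.

**Theorem 3 (Square-Root Exact Regret).** *Draw $N=\lceil(MT)^{4MB^2+3}\rceil$ pairs $(U,V)$ with independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma^{-2}=4\log(MT)$. EXP4 on the policies $h_{U,V}$ takes time $O(NMd)$ per round and has*

$$\mathfrak R_T\le\sqrt{8MT\log N}+7=O\big(BM\sqrt{T\log(MT)}\big).$$

For the DGJ class, this is exact regret $\tilde O(sM\sqrt T)$ in time $\mathrm{poly}(d_q)\,e^{\tilde O(Ms^2)}$, where $d_q$ is the query dimension. Their Proposition 1 produces matrices of rank at most $2s$ and spectral norm at most one. Against those we may take $B=\sqrt{2s}$, which lowers the exponent to $\tilde O(Ms)$.

## 5 Lower Bounds

### 5.1 Unconditional Bounds

We use the statistical-query model (Kearns, 1998). The pairs $(x,r)$ are i.i.d. A *statistical-query router* adaptively submits functions $\psi(x,r)\in[-1,1]$ and receives each mean with an adversarial error of at most $T^{-1/2}$. It then outputs an arbitrary policy. Its regret is $T$ times the amount by which that policy's value falls short of the best value in $\Pi(B)$.

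The router is *correlational* if every call has the form $\langle\psi(x),r\rangle$ with $\|\psi(x)\|_1\le1$. After scaling, each coordinate of a policy gradient has this form, for any differentiable parameterization.

**Theorem 4 (The Constant Is Sharp).** *Let $M=2$. Fix $B$ and $c\ge256$, and suppose that*

$$\bar\alpha:=\big(1+4(2c)^{-1/3}\big)\frac{\pi\sqrt{2c}}{2B}<\frac12.$$

*For every correlational router making at most $T^c$ calls, there are an instance in dimension $T^2$ and a valid oracle on which its regret is at least $T^{1-\bar\alpha}/(3B)$, with probability $1-o(1)$ as $T\to\infty$.*

On the same context space, Lemma 1 gives a correlational router with $T^{c+o(1)}$ calls and regret $\tilde O(T^{1-\alpha})$ (Appendix B.1). So (1) is the exact law in this model, up to a factor $1+O(c^{-1/3})$ in $\alpha$. In particular, the least budget for regret $T^{1/2+o(1)}$ is $T^c$ with $c\sim B^2/(2\pi^2)$ as $B\to\infty$.

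General statistical queries can be stronger than correlational ones (Diakonikolas et al., 2025). Here they gain at most a constant factor in $\alpha$. For the rest of the paper, fix a misspecification level $\epsilon\in(0,1)$ and put $\kappa=\epsilon\tanh\epsilon$.

**Theorem 5 (Statistical Queries).** *Let $M=2$, $c\ge1$ and $\log T\ge20$. For every statistical-query router making at most $T^c$ calls, there are an instance of the DGJ model and a valid oracle on which, with probability at least $1-1/T$, its regret is at least*

$$\kappa\left(\frac{T^{1-20\sqrt c/B}}{28\sqrt{\log T}}-\sqrt T\right).$$

### 5.2 Bounds for All Algorithms

A *noisy $k$-parity sample* with secret $\theta\in\{\pm1\}^n$ is a pair $(u,y)$. The vector $u\in\{0,\pm1\}^n$ is uniform among those with $k$ nonzero entries. The label $y\in\{\pm1\}$ has conditional mean $\epsilon\chi_\theta(u)$, where $\chi_\theta(u)=\prod_{i:u_i\ne0}\theta_iu_i$.

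**Hypothesis 1 (Sparse LPN).** For every $\delta\in(0,1)$ there is $c_0>0$ such that the following holds for all large $n$ and all $1/c_0\le k\le n^{1-\delta}$. For uniform $\theta$, no algorithm running in time $\exp(n^{1-\delta})$ distinguishes $n^{c_0k}$ such samples from samples with uniform labels with advantage $1/2$. Algorithms may be randomized and non-uniform.

This is a subexponential form of the assumptions of Feige (2002) and Alekhnovich (2003). It is consistent with the spectral algorithms of Raghavendra et al. (2017) and is supported by sum-of-squares lower bounds (Kothari et al., 2017).

**Theorem 6 (Arbitrary Routers).** *Assume Hypothesis 1 and fix $\delta\in(0,1)$. The following hold on i.i.d. instances of the DGJ model.*

*(a) Let $M=2$, let $B$ be large, and let $\log T\le B^{1-\delta}$. If $\log B/\log T\le\alpha\le\frac12$, then regret $T^{1-\alpha}$ requires time $\exp\big((B^2\alpha^2\log T)^{1-\delta}\big)$.*

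*(b) Fix $a\ge1$ and $\alpha\in(0,1)$. Let $M$ be large and $B\ge\log^2M$. For some $d,T\le\mathrm{poly}(MB)$, regret $(dMB)^aT^{1-\alpha}$ requires time $\exp\big((MB^2)^{1-\delta}\big)$.*

*(c) Fix $a$ and $\alpha$ as in (b), and let $M=2$ and $s$ be large. Consider quadratic scores of rank at most $2s$ and spectral norm at most one. For some $d_q,T\le\mathrm{poly}(s)$, regret $(d_qs)^aT^{1-\alpha}$ against them requires time $\exp(s^{1-\delta})$.*

Part (a) nearly matches Theorem 2(b). Parts (b) and (c) nearly match the two running times stated after Theorem 3.

### 5.3 Consequence for Halfspaces

For a distribution on labeled points of the unit ball, let $\mathrm{opt}_\gamma=\inf_{\|w\|\le1}\Pr[y\langle w,x\rangle\le\gamma]$. The next result shows that, for statistical-query learners, the two classical endpoints lie on the curve $\log(\text{samples})\cdot\log(\text{time})=\tilde\Theta(\gamma^{-2})$.

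**Corollary 7.** *There is an absolute constant $C$ such that the following holds for $\gamma,\varepsilon\in(0,\frac12)$. If $(\gamma\varepsilon)^{-C}\le T\le e^{1/\gamma}$, then $T$ samples suffice for expected error $\mathrm{opt}_\gamma+\varepsilon$ in time*

$$\mathrm{poly}(d)\exp\Big(O\Big(\frac{\log^4(1/\gamma\varepsilon)}{\gamma^2\log T}\Big)\Big).$$

*Conversely, let $Q\ge T\ge e^{20}$. A learner that achieves excess error below $\sqrt\gamma/5$ with probability $\frac12$, using $Q$ statistical queries of tolerance $T^{-1/2}$, must have $\log T\log Q\ge1/(64\gamma^2)$.*

## 6 Conclusion and Future Research

Exact $\tilde O(\sqrt T)$ policy regret for softmax routing is attainable in polynomial time, with a degree that grows like $B^2$. Below that budget, the best regret exponent follows (1).

Three questions remain. We prove the sharp constant only for correlational methods and linear scores; for quadratic scores it is determined up to a factor of two. The bounds for arbitrary algorithms are conditional, and their instances use nonzero misspecification. Finally, the intermediate part of the curve is open when $T$ is subexponential in $M$.

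# Technical Appendices

## A Proofs of the Upper Bounds

### A.1 Sampling and Adaptive Contexts

**Lemma 8.** *Let $Z_1,\dots,Z_N$ be i.i.d., let $\mathcal X_0$ be finite, and let $\psi(Z,x)\in\mathbb R^M$ satisfy $\|\psi(Z,x)\|_1\le G(Z)$. Then*

$$\mathbb E\max_{x\in\mathcal X_0}\Big\|\frac1N\sum_j\psi(Z_j,x)-\mathbb E\psi(Z,x)\Big\|_1\le\sqrt{\frac{8\log(2^M|\mathcal X_0|)\,\mathbb EG^2}{N}}.$$

*Proof.* Write the norm as a maximum over $2^M$ sign vectors and symmetrize, losing a factor of two. Given the $Z_j$, each of the $2^M|\mathcal X_0|$ Rademacher averages is sub-Gaussian with variance proxy $N^{-2}\sum_jG(Z_j)^2$. The maximal inequality and Jensen's inequality finish the proof. ∎

Once the environment's randomness is fixed, each context is a function of the earlier actions. All contexts that can occur then lie in a set $\mathcal X_0$ of size at most $M^T$, which does not depend on the router's random draws. Lemmas 1 and 8 therefore apply to adaptive contexts.

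### A.2 Approximation (Lemma 1)

**Step 1: Fourier representation.** Let $Y$ have $M$ independent standard Gumbel coordinates. The Gumbel-max identity says $f(z)=\mathbb E\,e_{\arg\max(z+Y)}$. Put $R=B+\log(2MT)$ and

$$f_R(z)=\mathbb E\big[e_{\arg\max(z+Y)}\mathbf 1\{\|z+Y\|_\infty\le R\}\big].$$

Since $\Pr[|Y_m|>t]\le2e^{-t}$, we have $\|f(z)-f_R(z)\|_1\le1/T$ whenever $\|z\|_\infty\le B$.

The Gumbel characteristic function satisfies

$$|\Gamma(1-i\omega)|=\sqrt{\frac{\pi\omega}{\sinh\pi\omega}}\le(1+\pi|\omega|)e^{-\pi|\omega|/2},$$

by the inequality $t/(1-e^{-t})\le1+t$ for $t>0$. The function $f_R$ is the convolution of a reflected product Gumbel density with a function whose $\ell_1$ norm integrates to $(2R)^M$. Fourier inversion gives $f_R(z)=\int F(\omega)e^{i\langle\omega,z\rangle}d\omega$, where $F(\omega)\in\mathbb C^M$ and

$$\|F(\omega)\|_1\le(R/\pi)^M\prod_m(1+\pi|\omega_m|)e^{-\pi|\omega_m|/2}.$$

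Let $\delta=1/\log T\le\frac14$. Then $\int_{\mathbb R}(1+\pi|t|)e^{-\delta\pi|t|/2}dt\le9/(\pi\delta^2)$, and so

$$\int\|F(\omega)\|_1\,e^{(1-\delta)\pi\|\omega\|_1/2}\,d\omega\le(R/\delta^2)^M=\Lambda.\tag{3}$$

We discard the frequencies with $\|\omega\|_1>\Omega:=2\lambda\alpha\log T/\pi$. By (3), this changes $f_R$ by at most $2\Lambda T^{-\lambda\alpha}$ in $\ell_1$.

**Step 2: Bandwidths.** For $0<\|\omega\|_1\le\Omega$, put

$$\ell(\omega)=\Big\lceil\frac{\pi\|\omega\|_1}{2\alpha}\Big\rceil\le\lceil\log T\rceil,\qquad a_\omega=\frac{W^\top\omega}{\sqrt{\ell(\omega)}}.$$

Since $\|W^\top\omega\|\le B\|\omega\|_1$,

$$\|a_\omega\|\le B\sqrt{2\alpha\Omega/\pi}\le\frac{2B\alpha}{\pi}\sqrt{\log T}\le\Delta:=(\sqrt{2c}-3)\sqrt{\log T}.$$

Because $\alpha\le\frac12$, the function $t\mapsto\frac{\pi t}{4\alpha}-(1-\delta)\frac{\pi t}2$ is increasing. Evaluating it at $\Omega$ and using (3) gives

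$$\int_{\|\omega\|_1\le\Omega}\|F(\omega)\|_1e^{\ell(\omega)/2}d\omega\le A_1:=e\Lambda T^{\lambda(1/2-\alpha)}.\tag{4}$$

**Step 3: Importance weights.** Let $\rho_\omega$ be the density of $\mathcal N(a_\omega,I)$ relative to $\mathcal N(0,I)$, and let $\bar\rho_\omega=\rho_\omega\mathbf 1\{\rho_\omega\le N/T^4\}$. Under $\mathcal N(a_\omega,I)$, the variable $\log\rho_\omega$ is Gaussian with mean $\|a_\omega\|^2/2$ and variance $\|a_\omega\|^2$. Moreover,

$$\log(N/T^4)\ge\tfrac12\big(\Delta+3\sqrt{\log T}\big)^2-4\log T\ge\tfrac12\Delta^2+3\Delta\sqrt{\log T}.$$

The truncation therefore removes mass at most $T^{-4}$. Define

$$C_\ell(g)=e^{\ell/2}\int_{\|\omega\|_1\le\Omega,\ \ell(\omega)=\ell}F(\omega)\bar\rho_\omega(g)\,d\omega,\qquad \psi(g,x)=\mathrm{Re}\sum_\ell C_\ell(g)e^{i\sqrt\ell\langle g,x\rangle}.$$

For $g\sim\mathcal N(0,I)$, identity (2) and the bounds above give

$$\|\mathbb E\psi(g,x)-\pi_W(x)\|_1\le T^{-1}+2\Lambda T^{-\lambda\alpha}+A_1T^{-4}.\tag{5}$$

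**Step 4: Sampling.** Let $z^*(x)=N^{-1}\sum_j\psi(g_j,x)$ and $G(g)=\sum_\ell\|C_\ell(g)\|_1$. By (4), $\mathbb EG\le A_1$ and $G\le A_1N/T^4$. Hence $\mathbb EG^2\le A_1^2N/T^4$.

By Chebyshev's inequality, $N^{-1}\sum_jG(g_j)\le2A_1$ with probability at least $1-T^{-4}$. On this event, the real sine and cosine coefficients of $z^*$ have total absolute value at most $2\sqrt2A_1\le A$. Atoms come in opposite pairs, so $z^*$ lies in their convex hull.

Finally, Lemma 8 bounds the sampling error by $4\sqrt MA_1/T\le11\sqrt M\Lambda T^{-1/2}$. Adding (5) proves the lemma. ∎

### A.3 Regret Bound (Theorem 2)

Fix $W$, and write $\pi_t=\pi_W(x_t)$ and $z_t^*=z^*(x_t)$. Since $\|r_t\|_\infty\le1$,

$$\langle r_t,\pi_t-p_t\rangle\le\langle r_t,z_t^*-z_t\rangle+\|\pi_t-z_t^*\|_1+D(z_t).$$

The function $D$ is convex and 1-Lipschitz in $\ell_1$, so

$$D(z_t)\le\langle v_t,z_t-z_t^*\rangle+\|\pi_t-z_t^*\|_1+D(\pi_t).$$

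Combining the two inequalities,

$$\langle r_t,\pi_t-p_t\rangle\le\langle r_t-v_t,z_t^*-z_t\rangle+2\|\pi_t-z_t^*\|_1+D(\pi_t).\tag{6}$$

The event that $z^*$ lies outside the convex hull of the atoms contributes at most $2T^{-3}$ to the regret. Condition on any draw of atoms outside this event. The vectors $z_t^*$, $z_t$ and $v_t$ are fixed before $m_t$ is drawn, so we may replace $r_t$ by $\hat r_t$ in the expectation of the first term of (6).

Each gain $\langle\hat r_t-v_t,\phi_k(x_t)\rangle$ has magnitude at most $2A/b$. The standard exponential-weights bound gives

$$\sum_t\langle\hat r_t-v_t,z_t^*-z_t\rangle\le\frac{2A}b\sqrt{2T\log K}.$$

By Lemma 1, the second term of (6) contributes at most $30\sqrt M\Lambda T^{1-\lambda\alpha}$ in total.

In case (a), every coordinate of $\pi_t$ is at least $e^{-2B}/M$. Thus $D(\pi_t)=0$, and $A\sqrt T/b=8e^{2B}M\Lambda T^{1-\alpha}$.

In case (b), $D(\pi_t)\le2Mb=2T^{-\alpha/2}$ and $A\sqrt T/b=8M\Lambda T^{3/4}\le8M\Lambda T^{1-\alpha/2}$. ∎

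### A.4 Complex Weights (Theorem 3)

Fix $W$ and $x$. Suppose first that $U$ has mean $W$ instead of zero. Then $\zeta=(U-W)x+iVx$ has independent circular complex Gaussian coordinates. The event $E=\{\max_m|\zeta_m|\le\pi/4\}$ fails with probability at most $Me^{-\pi^2/(32\sigma^2)}\le1/T$.

On $E$, the map $t\mapsto f(Wx+t\zeta)$ is holomorphic near the closed unit disc, so its average over $|t|=1$ is $f(Wx)$. Both $E$ and the law of $\zeta$ are invariant under multiplication by unit complex numbers. Hence $\mathbb E[h_{U,V}(x)\mathbf 1_E]=\Pr[E]\,\pi_W(x)$, and

$$\|\mathbb Eh_{U,V}(x)-\pi_W(x)\|_1\le2/T.$$

Let $\rho(U)$ be the density of the shifted law relative to the sampling law. Under the sampling law, $\mathbb E\rho^2=e^{\|W\|_F^2/\sigma^2}\le(MT)^{4MB^2}$. Put $\tilde h=N^{-1}\sum_j\rho(U_j)h_{U_j,V_j}$. Since $\log(2^MM^T)\le MT$, Lemma 8 gives

$$\mathbb E\max_{x\in\mathcal X_0}\|\tilde h(x)-\pi_W(x)\|_1\le\frac3{MT}+\frac2T\le\frac{3.5}T.$$

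The total weight $N^{-1}\sum_j\rho(U_j)$ is the coordinate sum of $\tilde h(x)$. Normalizing the weights to sum to one therefore at most doubles the error.

For rewards in $[-1,1]$, EXP4 has expected regret at most $\sqrt{8MT\log N}$ against each fixed expert, including under adaptive adversaries (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). Condition on the experts and average this bound with the normalized weights. The approximation error adds at most 7. ∎

## B Proofs of the Lower Bounds

We use two standard facts. The first is the identity

$$\tanh(\beta t)=\frac1\beta\int_0^\infty\frac{\sin(\omega t)}{\sinh(\pi\omega/2\beta)}\,d\omega\qquad(\beta>0).\tag{7}$$

For the second, given $h$ on $\{\pm1\}^n$ and $t\in\mathbb C$, write $\mathcal T_th(\theta)=\sum_St^{|S|}\hat h(S)\prod_{i\in S}\theta_i$. Bonami's inequality states that $\|\mathcal T_{1/\sqrt{p-1}}h\|_p\le\|h\|_2$ for $p\ge2$ (O'Donnell, 2014, Chapters 9–10). It extends to complex-valued $h$ because this operator is positive. For $h$ of degree $k$, it implies $\|h\|_p\le(p-1)^{k/2}\|h\|_2$.

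### B.1 The Sharp Constant (Theorem 4)

**Lemma 9.** *If $|h|\le1$, $p\ge2$, $|a|<1$ and $|b|\le(1-|a|)/\sqrt{p-1}$, then $\|\mathcal T_{a+ib}h\|_p\le1$.*

*Proof.* Write $a+ib=|a|\,\mathrm{sgn}(a)+(1-|a|)t'$, where $t'=ib/(1-|a|)$. Then $\mathcal T_{a+ib}$ is an average of operators that apply $\mathcal T_{\mathrm{sgn}(a)}$ on a random set $J$ of coordinates and $\mathcal T_{t'}$ on the others.

Fix $J$ and $\theta_J$. The resulting restriction $h'$ is bounded by one. By Bonami's inequality and Parseval's identity,

$$\|\mathcal T_{t'}h'\|_p\le\|\mathcal T_{t'\sqrt{p-1}}h'\|_2\le\|h'\|_2\le1.$$

Average the $p$-th power over $\theta_J$, and then apply the triangle inequality over $J$. ∎

**The instance.** Set

$$p=2c,\quad \varrho=p^{-1/2},\quad \delta=p^{-1/3}\le\tfrac18,\quad \Omega=\frac{(1+4\delta)\log T}{\varrho},\quad \sigma^2=\frac{\varrho}{2\delta\Omega},\quad n=T^2.$$

These choices give $\varrho^2/(2\sigma^2)=\delta\Omega\varrho$ and $\delta^2/(2\sigma^2)=\Omega\varrho$.

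Let $\theta\in\{\pm1\}^n$ be a uniform secret. To generate a round, draw $t\sim\mathcal N(0,\sigma^2)$ and reset it to zero if $|t|>\delta$. Given $t$, draw independent signs $\xi_1,\dots,\xi_n,y$ with $\mathbb E\xi_i=t\theta_i$ and $\mathbb Ey=\sin(\Omega t)$. The context is $\xi/\sqrt n$, and the rewards are $(y,-y)$.

**A good policy exists.** Take $w_1=-w_2=B\theta/\sqrt n$. Its value is $\mathbb E[y\tanh(B\langle\theta,\xi\rangle/n)]$. Replacing $\langle\theta,\xi\rangle/n$ by $t$ costs at most $B/\sqrt n=B/T$. Undoing the reset costs at most $2e^{-\Omega\varrho}\le2/T$. For Gaussian $t$, identity (7) gives

$$\mathbb E[\sin(\Omega t)\tanh(Bt)]=\frac1B\int_0^\infty\frac{e^{-\sigma^2(\omega-\Omega)^2/2}-e^{-\sigma^2(\omega+\Omega)^2/2}}{2\sinh(\pi\omega/2B)}\,d\omega.$$

The numerator is nonnegative. Since $\sigma\to0$ and $\sigma\Omega\to\infty$, it is at least $\frac12$ on $[\Omega-1,\Omega]$ for large $T$. The policy's value is therefore at least

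$$\frac{e^{-\pi\Omega/2B}}{2B}-\frac{B+2}T=\frac{T^{-\bar\alpha}}{2B}-\frac{B+2}T.\tag{8}$$

**No fixed function finds it.** The mean of any correlational call, and the value of any policy, has the form $I_h(\theta)=\mathbb E[y\,h(\xi)]$ with $|h|\le1$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. Then

$$I_h(\theta)=\mathrm{Im}\int_{-\delta}^\delta e^{i\Omega t}\varphi(t)\,\mathcal T_th(\theta)\,dt.$$

The integrand is entire in $t$. Move the contour to the other three sides of the rectangle with base $[-\delta,\delta]$ and height $(1-\delta)\varrho$. The new contour has length at most one, and Lemma 9 gives $\|\mathcal T_th\|_p\le1$ along it.

We have $|\varphi(a+ib)|\le\sigma^{-1}e^{(b^2-a^2)/(2\sigma^2)}$. So $\sigma|e^{i\Omega t}\varphi(t)|$ is at most $e^{-(1-2\delta)\Omega\varrho}$ on the top side and at most $e^{-(1-\delta)\Omega\varrho}$ on the vertical sides. Since $(1-2\delta)(1+4\delta)\ge1+\delta$, Minkowski's inequality gives $\|I_h\|_p\le\sigma^{-1}T^{-1-\delta}$. As $\sigma^{-1}=O(\sqrt{\log T})$, Markov's inequality yields

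$$\Pr_\theta\big[|I_h(\theta)|>T^{-1/2}\big]\le\big(\sigma^{-1}T^{-1/2-\delta}\big)^{2c}=o(T^{-c}).$$

Let the oracle answer zero whenever that answer is valid. Fix the router's coins and consider its run on all-zero answers. This run specifies at most $T^c+1$ functions $h$, counting the output, and none depends on $\theta$. With probability $1-o(1)$, all of them have $|I_h(\theta)|\le T^{-1/2}$. The run is then the actual run, and its output has value at most $T^{-1/2}$. Comparing with (8) and fixing a worst-case $\theta$ proves the theorem. ∎

**The matching correlational router.** Apply Lemma 1 with $\lambda=1$ to the entire context space, which has $2^{T^2}$ points. With probability at least $0.9$, some mixture of atoms is uniformly within $\varepsilon=O(\Lambda T^{-\alpha})$ of the best policy.

One call per atom determines the value of every mixture to within $AT^{-1/2}$. Among the mixtures that stay within $\varepsilon$ of $\triangle$ at every context, choose the one with the largest estimated value and project it onto $\triangle$. Its shortfall is at most $2AT^{-1/2}+2\varepsilon=\tilde O(T^{-\alpha})$. This construction counts oracle calls only. The running-time guarantee is Theorem 2.

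### B.2 Parity Instances in the DGJ Model

Given a noisy $k$-parity sample $(u,y)$, present a query that encodes $u$. Use items $a\in\{\pm1\}$, set all kernels to zero, and put

$$\nu(q,a)=\epsilon a\chi_\theta(u),\qquad \mu_1(q,a)=\epsilon a,\qquad \mu_m(q,a)=-\epsilon a\quad(m\ne1).$$

The observed reward is $ay$. Its noise is centered and has range two, so it is 1-sub-Gaussian. The round can be simulated from $(u,y)$ without knowing $\theta$. A policy $\pi$ has value

$$\kappa\,\mathbb E\big[(2\pi(1\mid u)-1)\chi_\theta(u)\big].\tag{9}$$

**Lemma 10.** *Let $k\equiv1\pmod4$ and $\beta\in(0,1]$. Let $S$ and $\chi$ be the sum and the product of $k$ independent uniform signs. Then $\mathbb E[\chi\tanh(\beta S)]\ge e^{-\pi^2/(4\beta)}/(2\sqrt k)$.*

*Proof.* We have $\mathbb E[\chi e^{i\omega S}]=(i\sin\omega)^k$, so $\mathbb E[\chi\sin(\omega S)]=\sin^k\omega$. Put $g(\omega)=1/\sinh(\pi\omega/2\beta)$, and note that $g(\omega+\pi)\le g(\omega)/2$. By (7),

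$$\mathbb E[\chi\tanh(\beta S)]=\frac1\beta\int_0^\pi\sin^k\omega\sum_{j\ge0}(-1)^jg(\omega+j\pi)\,d\omega\ge\frac12\int_0^\pi\sin^k\omega\;g(\omega)\,d\omega.$$

On $[\pi/2-k^{-1/2},\pi/2]$ we have $\sin^k\omega\ge(1-\frac1{2k})^k\ge\frac12$ and $g(\omega)\ge2e^{-\pi^2/(4\beta)}$. ∎

For two models, use the context $u/\sqrt k$ and the weights $w_1=-w_2=\beta\sqrt k\,\theta$, where $\beta=\min\{1,B/\sqrt{nk}\}$. By (9) and Lemma 10, this policy lies in $\Pi(B)$ and has value at least

$$\frac{\kappa}{25\sqrt k}\exp\big(-2.5\sqrt{nk}/B\big).\tag{10}$$

### B.3 Statistical Queries (Theorem 5)

Choose $k\equiv1\pmod4$ with $\log T\le k\le1.2\log T$, and let $n=\lceil50c\log T\rceil$. Then $\sqrt{nk}\le8\sqrt c\log T$ and $p:=n/(e^3k)\ge2$.

For $|h|\le1$, the function $J_h(\theta)=\mathbb E_u[h(u)\chi_\theta(u)]$ is homogeneous of degree $k$. Each of its coefficients has magnitude at most $\binom nk^{-1}$, so $\|J_h\|_2^2\le(k/n)^k$. Bonami's inequality gives $\|J_h\|_p\le e^{-3k/2}$. Since $e^{-k/2}\le T^{-1/2}$,

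$$\Pr_\theta\big[|J_h(\theta)|>T^{-1/2}\big]\le e^{-kp}=e^{-n/e^3}\le T^{-2.4c}.\tag{11}$$

After averaging over the sampled items, any call has the form $h_0(u)+yh(u)$ with $|h|\le1$. Its mean is $\mathbb Eh_0+\epsilon J_h(\theta)$. Let the oracle answer $\mathbb Eh_0$ whenever that answer is valid.

As in Appendix B.1, take a union bound over the calls and the output. With probability at least $1-1/T$, the output has value at most $\kappa T^{-1/2}$. Comparing with (10) proves the theorem. ∎

### B.4 Arbitrary Routers (Theorem 6)

Suppose that a router earns expected total reward at least $\sqrt T$ for every secret. Run $T^2$ independent copies on fresh samples, and accept if their average total reward exceeds $\sqrt T/2$. With uniform labels, each copy has mean reward zero. By Hoeffding's inequality, this test errs with probability at most $e^{-T/8}$ in either case.

The test uses $T^3$ samples. Its time is $T^2$ times the router's time, plus $\mathrm{poly}(n,T)$. In each part below we verify the reward condition and apply Hypothesis 1 with $\delta/2$.

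**(a)** Put $L=\alpha\log T\ge\log B$. Choose $k$ as in Appendix B.3 and let $n=\lfloor B^2L^2/(100k)\rfloor$. For large $B$,

$$n\ge B,\qquad 1/c_0\le k\le n^{1-\delta/2},\qquad T^3\le e^{3k}\le n^{c_0k}.$$

Since $k\le B\le e^L$, the value (10) is at least $\kappa e^{-3L/4}/25\ge2e^{-L}$. A router with regret $T^{1-\alpha}=e^{-L}T$ therefore earns at least $e^{-L}T\ge\sqrt T$.

The test must take time $\exp(n^{1-\delta/2})$. The claim follows because $\log T\le n^{1-\delta}$ and $n=\Theta(B^2\alpha^2\log T)$.

**(b)** Fix an even constant $k\ge13a/(\alpha c_0)$. Split $n=(M-1)\lfloor B^2/(6k)\rfloor$ coordinates into equal blocks $I_2,\dots,I_M$, and let $T=\lceil n^{4a/\alpha}\rceil$.

Keep only the samples whose support meets $k$ distinct blocks. For large $M$, a supply of $4T^3\le n^{c_0k}$ samples contains $T^3$ of these with probability $1-o(1)$. Let $\zeta\in\{0,1\}^{M-1}$ mark the blocks that are met, and let $\theta_{I_m}$ be $\theta$ with the coordinates outside $I_m$ set to zero. Define

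$$x=\tfrac1{\sqrt3}\big(1,\ u/\sqrt k,\ \zeta/\sqrt k\big),\qquad w_1=0,\qquad w_m=\sqrt3\big(-\log M,\ \sqrt k\,\theta_{I_m},\ \sqrt k\log M\,e_m\big).$$

Then $\|w_m\|^2\le B^2/2+3(k+1)\log^2M\le B^2$ for large $M$.

The $k$ marked models have independent uniform scores $S_1,\dots,S_k\in\{\pm1\}$, whose product is $\chi_\theta(u)$. Every other model $m\ge2$ has score $-\log M$. Hence $\pi_W(1\mid u)=1/(Z+\sum_ie^{S_i})$ for a constant $Z\in[1,2]$, and

$$\mathbb E[\pi_W(1\mid u)\chi_\theta(u)]=\int_0^\infty e^{-Zt}\Big(\frac{e^{-et}-e^{-t/e}}2\Big)^kdt.$$

Since $k$ is even, this is bounded below by a positive constant depending only on $k$. By (9), the comparator earns $\Omega(T)$.

For large $M$ we have $dMB\le n^3$, so the assumed regret is at most $n^{3a}T^{1-\alpha}=o(T)$. The test applies, and $n=\Theta(MB^2)$ gives the claim.

**(c)** Take $n=s$, a constant $k\equiv1\pmod4$ with $k\ge13a/(\alpha c_0)$, and $T$ as in (b). Let $u^+$ and $u^-$ be the positive and negative parts of $u$, and put

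$$q=(u^+,u^-)/\sqrt k,\qquad W_1=-W_2=\mathrm{diag}(\theta,-\theta).$$

These matrices have rank $2s$ and spectral norm one, and $q^\top W_1q=\langle\theta,u\rangle/k$. By Lemma 10 with $\beta=1/k$, the comparator earns $\Omega(T)$. The assumed regret is $o(T)$, so the test applies. ∎

### B.5 Halfspaces (Corollary 7)

**Upper bound.** Use rewards $(y,-y)$ and $B=\log(2/\varepsilon)/\gamma$. The policy with $w_1=-w_2=Bw$ has error at most $\Pr[y\langle w,x\rangle\le\gamma]+\varepsilon/2$. Run Algorithm 1 as in Theorem 2(b), and output the policy of a uniformly random round. Its expected error is at most $\mathrm{opt}_\gamma+\varepsilon/2+\mathfrak R_T/(2T)$.

We have $\log T\le B$ and $c=O(B^2)$, so the prefactor in Theorem 2(b) is $B^{O(1)}$. It therefore suffices to take $\alpha=C'\log(B/\varepsilon)/\log T$ for an absolute constant $C'$. This is at most $\frac12$ when $C$ is large. Choosing $c=\max\{5,\frac12(3+2B\alpha/\pi)^2\}$ gives

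$$c\log T=O\big(\log T+B^2\log^2(B/\varepsilon)/\log T\big),$$

which is the stated running time.

**Lower bound.** Suppose $64\log T\log Q<\gamma^{-2}$. Use $n$ and $k$ from Appendix B.3 with $T^c=Q$, contexts $u/\sqrt k$, and labels $y=\chi_\theta(u)$. Then $nk<\gamma^{-2}$ and $k<1/\gamma$.

Since $k$ is odd, the vector $\theta/\sqrt n$ has absolute margin at least $1/\sqrt{nk}>\gamma$ on every point. The correlation of its sign with the label is $2^{1-k}\binom{k-1}{(k-1)/2}\ge1/(2\sqrt k)$ (O'Donnell, 2014, Section 5.3). Thus $\mathrm{opt}_\gamma\le\frac12-\frac1{4\sqrt k}$.

By (11), the learner's error is at least $\frac12-\frac12T^{-1/2}$ with probability at least $1-1/T$. Its excess error is then at least $1/(5\sqrt k)\ge\sqrt\gamma/5$. ∎
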